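\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\title{Stochastic Approximation with Compressed Updates:\\ Error-Feedback or Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mitra, Pappas, and Hassani showed that error-feedback lets temporal difference (TD) learning, and nonlinear stochastic approximation more generally, tolerate any contractive compression of the update direction. Noiseless gradient descent tolerates such compression without error-feedback. \emph{Can reinforcement learning also do without it?} We prove that in general it cannot. First, under the Lipschitz and one-point monotonicity assumptions of that work, with a constant condition number and no noise, discarding the smallest $1\%$ of the $K$ coordinates forces \emph{every} algorithm without error-feedback to use $2^{\Omega(K)}$ iterations. With error-feedback, $O(1)$ iterations suffice. Exponential lower bounds also hold for the sign operator and for floating-point rounding. Second, we locate the transition. For relative compression error $\rho\le1/2$ and condition number $\kappa$, the worst-case complexity is $O(\kappa)$ when $\rho^2\kappa$ is below one constant, and $(\rho^2\kappa)^{\Theta(K)}$, up to a factor $\kappa$, when it is above another. Third, the separation occurs for Q-learning with known linear features that represent the optimal Q-function exactly, but never for linear TD learning.
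\end{abstract}

\section{Introduction}
Large-scale learning systems often sparsify their update directions, reduce them to signs, or round them. The usual safeguard is \emph{error-feedback}: the discarded part of each update is stored and added to the next one~\cite{seide,stich,karimireddy}. Mitra, Pappas, and Hassani~\cite{mph} brought this mechanism to reinforcement learning (RL). They proved that with it, compressed TD learning and compressed nonlinear stochastic approximation (SA) have guarantees like those of compressed stochastic gradient descent. This leaves open where the robustness comes from. \emph{Does it belong to the problem, as in optimization, or is it supplied by error-feedback?}

\textbf{Motivation.} For a single agent with exact gradients, error-feedback is unnecessary. A compressed gradient is still a descent direction, however strong the compression. For mean-path TD without error-feedback, \cite[Appendix B.1]{mph} proves convergence only when the compression is very mild. That restriction might reflect a weakness of the plain update rule, which momentum, extrapolation, or probing could remove. It might also be that compressed directions lack the information needed to find the solution. Divergence examples cannot separate these explanations. Doing so takes a lower bound for all algorithms.

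\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{An Exponential Separation.} In the nonlinear SA setting of~\cite{mph}, any randomized algorithm that sees only Top-$k$, signed, or rounded directions needs exponentially many iterations (Theorem~\ref{thm:main}). The compressor is known, the directions are noiseless, and the condition number is independent of the dimension. To our knowledge, no superpolynomial advantage of error-feedback over all algorithms was known for a single noiseless agent.

\item \textbf{The Tolerable Level of Distortion.} The critical relative error is of order $\kappa^{-1/2}$ (Theorem~\ref{thm:threshold}). The extragradient method was known to tolerate errors of this order~\cite{vasin}. We show that no subexponential algorithm tolerates more, and we determine the order of the exponent beyond the threshold.

\item \textbf{Control versus Evaluation.} Our hard instances arise as mean Q-learning directions of finite Markov decision processes (MDPs) (Theorem~\ref{thm:q}). Linear TD learning, in contrast, always admits a polynomial algorithm without error-feedback (Proposition~\ref{prop:td}).
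\end{enumerate}

\textbf{Scope of our Work.} The results are worst-case, and the constants are large. Our instances are monotone toward the solution, as~\cite{mph} assumes. We make no claim for directions that are monotone between all pairs of points. The lower bounds concern deterministic compression of the current direction. They do not apply to unbiased random compressors, or to other ways of using memory at the agent.

\subsection{Related Work}
$\bullet$ \textbf{Compression with and without Error-Feedback.} Known counterexamples show that particular compressed methods fail because of noise, nonsmoothness, or disagreement between agents~\cite{karimireddy,beznosikov}. For one agent and a smooth strongly convex objective, compressed gradient descent outperforms error-feedback in the worst case~\cite{thomsen}. The lower bounds of~\cite{huang} allow error-feedback and are polynomial. In RL, the recent work~\cite{maity} reduces the bit cost of TD learning by quantizing innovations, which also uses memory.

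$\bullet$ \textbf{Operators with Relative Error.} The closest result is due to Vasin et al.~\cite{vasin}. For the class studied here, they prove linear convergence of the extragradient method under relative errors of order $\kappa^{-1/2}$. Their negative results concern particular methods.

$\bullet$ \textbf{Query Complexity of Fixed Points.} Hirsch, Papadimitriou, and Vavasis~\cite{hpv} proved that Brouwer fixed points are exponentially hard to find. Babichenko~\cite{babichenko} treated randomized algorithms, and Rubinstein~\cite{rubinstein} the Euclidean norm. We use their idea of hiding a long path. Their problems are hard with exact evaluations, whereas ours are easy until they are compressed.

\section{Model and Problem Setup}
Norms are Euclidean. An agent can evaluate a mean-path update direction $g:\R^K\to\R^K$. We use the noiseless form of Assumptions 2 and 3 of~\cite{mph}, with the initial distance normalized to at most one.

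\begin{assumption}\label{ass}
The map $g$ is $L$-Lipschitz, and for some $\theta^*$ with $\|\theta^*\|\le1$,
\begin{equation}\label{eq:mono}
\ip{g(\theta)}{\theta^*-\theta}\ge\beta\|\theta-\theta^*\|^2,\qquad\forall\theta\in\R^K.
\end{equation}
\end{assumption}
Here $\beta>0$, and $\kappa=L/\beta$ is the condition number. The point $\theta^*$ is the unique zero of $g$.

\textbf{Compressors.} A $\delta$-compressor is a map $\Q:\R^K\to\R^K$ such that
\begin{equation}\label{eq:comp}
\|\Q(w)-w\|\le\rho\|w\|\quad\forall w,\qquad\text{where }\rho^2=1-1/\delta.
\end{equation}
\emph{Top-$k$} keeps the $k$ entries of largest magnitude, breaking ties by index, and has $\delta=K/k$. The \emph{scaled sign} $\Q(w)=(\|w\|_1/K)\operatorname{sign}(w)$ has $\delta=K$. \emph{Rounding to $b$ bits} replaces each entry by a nearest element of $\{0\}\cup\{\pm j2^e: j,e\in\mathbb Z,\ 2^{b-1}\le j<2^b\}$, and has $\rho=2^{-b}$.

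\textbf{With Error-Feedback.} Starting from $\theta_0=e_{-1}=0$, the scheme of~\cite{mph} is
\begin{equation}\label{eq:ef}
h_t=\Q(e_{t-1}+g(\theta_t)),\qquad \theta_{t+1}=\theta_t+\alpha h_t,\qquad e_t=e_{t-1}+g(\theta_t)-h_t.
\end{equation}
It comes within $1/4$ of $\theta^*$ in at most $100\delta\kappa^2$ iterations (Appendix~\ref{app:prelim}).

\textbf{Without Error-Feedback.} In iteration $t$, the algorithm chooses any point $\theta_t$ and receives $h_t=\Q(g(\theta_t))$. It knows $\Q$, $L$, and $\beta$, and has unlimited memory, randomness, and computation. This covers adaptive step-sizes, momentum applied to the received messages, extragradient steps, and model fitting.

Let $N(\Q,\kappa)$ be the least number of iterations with which such an algorithm can output a point within $1/4$ of $\theta^*$, with probability at least $1/2$, for every $g$ satisfying Assumption~\ref{ass} with $L/\beta=\kappa$.

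\section{Standard Compressors without Error-Feedback}
\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $\Q$ be Top-$k$ with $k\le(1-\nu)K$ and $\nu\in(0,1/2]$. If $\kappa\ge C\nu^{-4}$ and $\nu K\ge C\log(2/\nu)$, then
$$N(\Q,\kappa)\ge(\nu^4\kappa)^{c\nu K/\log(2/\nu)}.$$
\item[(b)] Let $\Q$ be the scaled sign. If $\kappa,K\ge C$, then $N(\Q,\kappa)\ge\kappa^{cK}$.
\item[(c)] Let $\Q$ round to $b$ bits. If $\kappa\ge C4^b$ and $K\ge Cb$, then $N(\Q,\kappa)\ge(\kappa/4^b)^{cK/b}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\textbf{Discussion.} Take $k=\lfloor0.99K\rfloor$ and let $\kappa$ be a large constant. Each message gives $99\%$ of the coordinates of $g(\theta_t)$ exactly. Error-feedback finishes in a number of iterations independent of $K$, while every algorithm without it needs $2^{\Omega(K)}$. As $\kappa$ grows the bound becomes $\kappa^{\Omega(K)}$. Searching a grid takes $\kappa^{O(K)}$ iterations, so exhaustive search is optimal up to the constant in the exponent.

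This cannot happen in optimization. If $g=-\nabla F$, the step $\theta+\Q(g(\theta))/L$ lowers $F$ by at least $\|g(\theta)\|^2/(2\delta L)$. Under Assumption~\ref{ass}, this gives $O(\delta\kappa^2\log(2\kappa))$ iterations.

\section{How Much Distortion Can Be Tolerated?}
\begin{theorem}\label{thm:threshold}
There are universal constants $c,C>0$ such that the following hold, with $\rho^2=1-1/\delta$.
\begin{enumerate}
\item[(a)] If $\rho^2\kappa\le1/100$, every $\delta$-compressor has $N(\Q,\kappa)\le50\kappa$.
\item[(b)] If $\rho^2\kappa\ge1/100$, every $\delta$-compressor has $N(\Q,\kappa)\le\kappa\,(C\delta\rho^2\kappa)^K$.
\item[(c)] If $\rho^2\kappa\ge C$ and $K\ge48$, some $\delta$-compressor has $N(\Q,\kappa)\ge(\rho^2\kappa)^{cK}$.
\end{enumerate}
\end{theorem}
Part (a) is due to~\cite{vasin}, up to constants. All three parts are proved in Appendix~\ref{app:threshold}.

\textbf{Discussion.} The sufficient condition in \cite[Appendix B.1]{mph} reads $\rho<1/\kappa$ in our notation. Extrapolation relaxes it to $\rho=O(\kappa^{-1/2})$, and part (c) shows that no efficient method relaxes it further. Multiplying $\rho$ by a constant takes the problem from dimension-free to exponential. For $\delta\le\kappa$, parts (b) and (c) match up to the factor $\kappa$ and the constant in the exponent.

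Ordinary rounding attains this threshold. With $b\ge\frac12\log_2\kappa+4$ bits, $O(\kappa)$ iterations suffice. With a constant number of bits fewer, Theorem~\ref{thm:main}(c) requires $2^{\Omega(K/b)}$ iterations. With error-feedback, $b=1$ suffices for every $\kappa$.

\section{Q-Learning versus Policy Evaluation}
With features $\phi$ and discount factor $\gamma$, the Q-learning direction for a transition $(s,a,s')$ is
$$\phi(s,a)\Big(r(s,a)+\gamma\max_{a'}\ip{\phi(s',a')}{\vartheta}-\ip{\phi(s,a)}{\vartheta}\Big).$$
Let $\bar g(\vartheta)$ be its stationary mean under the behavior policy.

\begin{theorem}\label{thm:q}
Fix $\gamma\in(0,1)$ and let $K$ be large. Let $\Q$ be the scaled sign, or Top-$k$ with $k\le0.99K$. There are a finite state-action space, features $\phi(s,a)\in\R^{K+1}$ of norm at most one, a behavior policy with full support, and a finite family of MDPs with rewards in $[-3,3]$, such that:
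\begin{enumerate}
\item[(a)] In each MDP, the optimal Q-function is $\ip{\phi}{\vartheta^*}$ for some $\|\vartheta^*\|\le\sqrt2$.
\item[(b)] In each MDP, compressed Q-learning with error-feedback, run on one trajectory from a fixed initial state, attains $\mathbb E\|\vartheta_T-\vartheta^*\|^2\le\epsilon$ after $T=\operatorname{poly}(K,1/\epsilon)$ transitions.
\item[(c)] Any algorithm that receives only the messages $\Q(\bar g(\vartheta_t))$, and comes within $1/4$ of $\vartheta^*$ with probability at least $1/2$ in every MDP of the family, needs $2^{\Omega(K)}$ iterations.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:td}
Suppose $g$ satisfies Assumption~\ref{ass} and is affine, as in linear TD learning. For every $\delta$-compressor, $O(K^2\log(2K\kappa\delta))$ iterations without error-feedback suffice to come within $1/4$ of $\theta^*$.
\end{proposition}
Both proofs are in Appendix~\ref{app:q}.

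\textbf{Discussion.} The algorithm in part (c) knows the features and the whole family, and its messages are computed from exact means. It is still exponentially slower than error-feedback run on noisy Markovian samples. By Proposition~\ref{prop:td}, the cause is the maximum over actions. Thus \cite[Theorem 2]{mph} has no polynomial counterpart without error-feedback, even for Q-learning.

\section{Technical Challenges and Overview of the Proofs}
Condition~\eqref{eq:mono} makes every value of $g$ point toward $\theta^*$. Resisting-oracle arguments that reveal one new direction per query stop after $K$ queries. To go further, we put the entire pull toward $\theta^*$ into the part of $g$ that the compressor discards.

\begin{definition}\label{def:blind}
Let $\eta\in(0,1]$. A map $\Q$ is \emph{$(m,\eta)$-blind} if there are $n\ge m$, linear isometries $E:\R^m\to\R^K$ and $F:\R^n\to\R^K$ with orthogonal ranges, and a $1$-Lipschitz map $\sigma:\R^K\to[0,\infty)^n$, such that:
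\begin{enumerate}
\item[(B1)] $\Q(w+Fp)=\Q(w)$ whenever $|p_i|\le\sigma_i(w)$ for all $i$;
\item[(B2)] for each $v\in\R^m$, at least $n/2$ indices $i$ satisfy $\sigma_i(Ev)\ge\eta\|v\|/\sqrt n$.
\end{enumerate}
\end{definition}

A decoy $Ev$ can therefore conceal a pull of size about $\eta\|v\|$. A continuous decoy that points inward at infinity must vanish somewhere, and there the pull is exposed. So we need a decoy whose near-zeros are hard to find.

\begin{lemma}[\textbf{A Hidden Fixed Point}]\label{lem:path}
Let $m\ge24$ and let $\eps>0$ be below a universal constant. There is a random map $f:\R^m\to\R^m$, with finitely many possible outcomes, such that:
\begin{enumerate}
\item[(a)] $f$ is $(2/\eps)$-Lipschitz, $\|f\|\le1$, and $f(y)=0$ for $\|y\|\ge2$;
\item[(b)] for any algorithm making at most $\eps^{-m/16}$ queries to $f$, with probability at least $7/8$, every query $y$ has $\|f(y)-y\|\ge\eps$.
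\end{enumerate}
\end{lemma}

The decoy is a rescaled copy of $f(y)-y$. We confine its outward-pointing part to a radius below $\eta$, so that the concealed pull outweighs it. Lipschitz continuity then limits the decoy to size about $\eta$ there, and the pull to size about $\eta^2$. This is why the threshold is $\eta^2\kappa\asymp1$.

\begin{lemma}[\textbf{Blindness Implies Hardness}]\label{lem:hard}
If $\Q$ is $(m,\eta)$-blind, $m\ge24$, and $\eta^2\kappa$ exceeds a universal constant, then $N(\Q,\kappa)\ge(\eta^2\kappa)^{m/200}$.
\end{lemma}

Theorem~\ref{thm:main} follows by checking blindness on a random subspace. For Theorem~\ref{thm:q}, we make the hard direction piecewise linear and write each coordinate as a difference of two maxima over actions, losing only polynomial factors in scale.

\section{Conclusion and Future Work}
Without error-feedback, a relative distortion above order $\kappa^{-1/2}$ can turn a well-conditioned SA problem into exhaustive search. The robustness of nonlinear SA established in~\cite{mph} is therefore supplied by the feedback. We have not determined the exact constant at the transition, or the best dependence on $\nu$ for Top-$k$. It would also be useful to know how much of the separation remains when the stored error is discounted or periodically reset.

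\appendix
\section{Preliminary Results and Facts}\label{app:prelim}
We write $\clip_I(x)$ for the point of an interval $I$ nearest to $x$. A subset of a ball of radius $R$ in $\R^m$ has an $r$-net of size at most $(1+2R/r)^m$. For nonzero vectors,
\begin{equation}\label{eq:unit}
\big\|\,x/\|x\|-x'/\|x'\|\,\big\|\le2\|x-x'\|/\|x\|.
\end{equation}

\begin{lemma}[\textbf{Restoring Monotonicity}]\label{lem:repair}
Let $G$ be $\Lambda$-Lipschitz with $G(\theta^*)=0$, and let $\beta\le\Lambda$. Put $r=\|\theta^*-\theta\|$ and $e=(\theta^*-\theta)/r$. Then
$$g=G+(\beta r-\ip Ge)_+\,e,\qquad g(\theta^*)=0,$$
is $6\Lambda$-Lipschitz, satisfies~\eqref{eq:mono}, and equals $G$ wherever $G$ satisfies~\eqref{eq:mono}.
\end{lemma}
\begin{proof}
The last two claims are immediate. Away from $\theta^*$, the derivative of $e$ has norm at most $1/r$, and $\|G\|\le\Lambda r$. So the coefficient of $e$ is at most $2\Lambda r$ and has local Lipschitz constant at most $3\Lambda$. The local Lipschitz constant of $g$ is then at most $\Lambda+3\Lambda+2\Lambda$. Finally, $g$ is continuous at $\theta^*$.
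\end{proof}

The next lemma is a standard net argument, of the kind used for Kashin subspaces.

\begin{lemma}[\textbf{A Subspace Avoiding Breakpoints}]\label{lem:sub}
Let $Z\subset\R$ satisfy $2Z=Z$, let $\nu,t\in(0,1)$, and let $X$ be standard normal. Suppose $\mathbb P(\dist(\lambda X,Z)\le4t\lambda)\le\nu/12$ for all $\lambda>0$. If
$$1\le m\le\frac{\nu n}{4\log_2(13/(t\sqrt\nu))},$$
then there is an $m$-dimensional subspace $V\subset\R^n$ in which every vector $a$ has at least $(1-\nu)n$ coordinates with $\dist(a_i,Z)\ge t\|a\|/(3\sqrt n)$.
\end{lemma}
\begin{proof}
Let $W$ be an $n\times m$ standard Gaussian matrix. With probability at least $1-e^{-n/2}$, it is injective and $\|W\|\le3\sqrt n$; see~\cite{vershynin}. Take a $(t\sqrt\nu/3)$-net of the shell $1\le\|x\|\le2$ with at most $2^{\nu n/4}$ points. For a net point $x_0$, call $i$ bad if $\dist((Wx_0)_i,Z)\le4t$. By Chernoff's bound, there are $\nu n/2$ or more bad indices with probability at most $(e/6)^{\nu n/2}\le2^{-\nu n/2}$. Since $\nu n\ge14$, some injective $W$ with $\|W\|\le3\sqrt n$ avoids all these events.

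Let $x$ be in the shell and let $x_0$ be its net point. Then $\|W(x-x_0)\|\le t\sqrt{\nu n}$, so at most $\nu n/4$ coordinates move by more than $2t$. Hence at least $(1-\nu)n$ coordinates of $Wx$ are at distance at least $2t\ge t\|Wx\|/(3\sqrt n)$ from $Z$. Scaling by powers of two covers all $x$. Let $V$ be the range of $W$.
\end{proof}

\textbf{The Rate of Error-Feedback.} We recall the argument of~\cite{mph} for~\eqref{eq:ef}. Scale so that $L=1$, and take $\alpha=\beta/(12\delta)$. The point $\tilde\theta_t=\theta_t+\alpha e_{t-1}$ obeys $\tilde\theta_{t+1}=\tilde\theta_t+\alpha g(\theta_t)$. Put $d_t=\|\tilde\theta_t-\theta^*\|$ and $c_t=\alpha\|e_{t-1}\|$. By Young's inequality,
$$d_{t+1}^2\le(1-\alpha\beta)d_t^2+\tfrac\alpha\beta c_t^2+\alpha^2\|g(\theta_t)\|^2,\qquad c_{t+1}^2\le(1-\tfrac1{2\delta})c_t^2+2\delta\alpha^2\|g(\theta_t)\|^2.$$
Also $\|g(\theta_t)\|^2\le\|\theta_t-\theta^*\|^2\le2(d_t^2+c_t^2)$. So $d_t^2+c_t^2$ shrinks by the factor $1-1/(24\delta\kappa^2)$ in each iteration.

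\section{Warm-Up: Proof of Lemma~\ref{lem:path}}
Following~\cite{hpv,rubinstein}, the map moves points forward along a hidden path and backward in a shell around it. We give a full proof because we need the dependence on $\eps$ and the behavior at infinity.

\textbf{Step 1: The path.} Take three orthogonal subspaces (blocks) of dimension $m'=\lfloor m/3\rfloor$. In the unit sphere of each, fix a maximal set of \emph{codewords} with pairwise distances greater than $120\eps$. Caps of Euclidean radius $120\eps$ around them cover the sphere, and each cap has normalized area at most $(120\eps)^{m'-1}$. So each block has at least $(120\eps)^{-m/4}$ codewords.

Let $T=\lfloor\eps^{-m/16}\rfloor$. Draw $a_0,\dots,a_{2T}$ independently, with $a_j$ a uniform codeword of block $j\bmod3$. Let $I_0$ be the segment from $0$ to $a_0$. For $j\ge1$, let $I_j$ be the quarter circle from $a_{j-1}$ to $a_j$. Let $\Gamma:[0,\ell]\to\R^m$ traverse these pieces at unit speed, and extend it by constants outside $[0,\ell]$.

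Say that $y$ \emph{points at} a codeword $a$ if the normalized projection of $y$ on the block of $a$ is within $60\eps$ of $a$. Each $y$ points at no more than one codeword per block. Every point of $I_j$, $j\ge1$, has a coefficient of at least $1/\sqrt2$ on $a_{j-1}$ or $a_j$. So~\eqref{eq:unit} gives
\begin{equation}\label{eq:point}
\dist(y,I_j)\le20\eps\quad\Longrightarrow\quad y\text{ points at }a_{j-1}\text{ or }a_j.
\end{equation}

If the $a_j$ are not all distinct, set $f\equiv0$. Suppose they are distinct. A point of a piece can point only at that piece's endpoints, so by~\eqref{eq:point} non-adjacent pieces are more than $20\eps$ apart. On one piece or two adjacent pieces, arc length is at most four times distance, since any three consecutive codewords are orthogonal and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Therefore, for $\tau,\tau'\in[0,\ell]$,
\begin{equation}\label{eq:chord}
\|\Gamma(\tau)-\Gamma(\tau')\|\le20\eps\quad\Longrightarrow\quad|\tau-\tau'|\le4\|\Gamma(\tau)-\Gamma(\tau')\|.
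\end{equation}

\textbf{Step 2: The map.} Let $d=d(y)$ be the distance from $y$ to the path, attained at $\Gamma(\tau_0)$. For $d<4\eps$, define
$$t(y)=\min\big\{\tau+8\|y-\Gamma(\tau)\|:\ \tau\in[0,\ell],\ \|y-\Gamma(\tau)\|\le16\eps\big\}.$$
By~\eqref{eq:chord}, each candidate value is at least $\tau_0+4(\|y-\Gamma(\tau)\|-d)$. Hence
\begin{equation}\label{eq:clock}
\tau_0\le t(y)\le\tau_0+8d,
\end{equation}
and a minimizer has $\|y-\Gamma(\tau)\|\le3d<12\eps$. It remains a candidate for nearby points, so $t$ is locally $8$-Lipschitz. Set $f(y)=0$ for $d\ge3\eps$, and otherwise
$$f(y)=\psi\,\Gamma\big(t(y)+60\eps\,\clip_{[-1,1]}(3-2d/\eps)\big),\qquad\psi=\clip_{[0,1]}(3-d/\eps).$$
This map is Lipschitz with constant $1/\eps+128\le2/\eps$, and part (a) follows.

\textbf{Step 3: Approximate fixed points are at the end of the path.} Suppose $\|f(y)-y\|<\eps$. If $f(y)$ is on the path, then $d<\eps$, so $f(y)=\Gamma(\tau)$ with $\tau=\min\{t(y)+60\eps,\ell\}$. By~\eqref{eq:chord}, $\tau-\tau_0<8\eps$. By~\eqref{eq:clock}, this forces $\tau=\ell$. So $y$ is within $\eps$ of $I_{2T}$.

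If $f(y)$ is not on the path, then $0<\psi<1$, so $2\eps<d<3\eps$ and $f(y)=\psi\Gamma(\tau)$ with $\tau=t(y)-60\eps\le\tau_0-36\eps$. Moreover $\tau>1$, since otherwise $f(y)\in I_0$. Thus $\Gamma(\tau)$ and $\Gamma(\tau_0)$ are unit vectors with $\|\psi\Gamma(\tau)-\Gamma(\tau_0)\|<4\eps$. By~\eqref{eq:unit} they are within $8\eps$ of each other. Then~\eqref{eq:chord} gives $\tau_0-\tau\le32\eps$, a contradiction.

\textbf{Step 4: The algorithm cannot skip ahead.} Fix its random choices. Let $f_j$ be given by the formulas of Step 2 for the path $I_0,\dots,I_j$. Consider the run in which the $k$-th query $y_k$ is answered by $f_{2k}(y_k)$. Then $y_k$ is independent of $a_i$ for $i\ge2k-1$. By a union bound, except with probability
$$8T^2(120\eps)^{m/4}\le8(120^2\eps)^{m/8}\le1/8,$$
the codewords are distinct and no $y_k$ points at any $a_i$ with $i\ge2k-1$.

On this event, \eqref{eq:point} puts $y_k$ more than $20\eps$ from every $I_j$ with $j\ge2k$. If $d(y_k)\ge3\eps$, both $f$ and $f_{2k}$ vanish at $y_k$. Otherwise they use the same $d$ and $t$, and evaluate $\Gamma$ at most $84\eps$ beyond $\tau_0$, hence on $I_0\cup\dots\cup I_{2k}$. So this run is the true run. By Step 3, all its queries have $\|f(y_k)-y_k\|\ge\eps$. \qed

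\section{Analysis of Blind Compressors: Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Let $\eps=(1000/(\eta^2\kappa))^{1/6}$, which we may assume is below any required universal constant. Put
$$R=\eta\eps^2,\qquad\mu=\eta^2\eps^6,\qquad D=5/\sqrt\eps,\qquad\xi=\mu/\sqrt n,\qquad\beta=\mu/4,\qquad L=250.$$
Then $L/\beta=\kappa$.

\textbf{Step 1: The instance.} Draw $f$ from Lemma~\ref{lem:path}. Independently, draw $u\in\R^n$ with independent coordinates, where $\sqrt n\,u_i$ is uniform on $\{-1+2\eps j:j=0,\dots,\lfloor1/\eps\rfloor\}$. Set $\theta^*=Fu$, so that $\|\theta^*\|\le1$. For $\theta\in\R^K$, write
$$y=E^\top\theta,\qquad z=\theta-Ey,\qquad\zeta=u-F^\top\theta,\qquad\chi=\clip_{[0,1]}(2-\|\theta\|/D).$$
Define the decoy $w$ and the concealed pull $p$ by
$$v=\eps\big(\chi Rf(y/R)-y\big),\qquad w=Ev-\mu z,\qquad p_i=\chi\,\clip_{[-\bar\sigma_i,\bar\sigma_i]}(\zeta_i),\quad\bar\sigma_i=(\sigma_i(w)-\xi)_+.$$
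Let $G=w+Fp$. The decoy does not depend on $u$, and (B1) gives
\begin{equation}\label{eq:same}
\Q(G(\theta))=\Q(w(\theta))\qquad\forall\theta.
\end{equation}
(The margin $\xi$ is needed only in Appendix~\ref{app:q}.)

The map $w$ is $3$-Lipschitz. The vector of clipped values is $4$-Lipschitz and has norm at most $3D$ on the support of $\chi$. So $p$ is $7$-Lipschitz and $G$ is $10$-Lipschitz. Also $\|G(\theta^*)\|\le\eps R+\mu\le\eps$. Hence
$$G_1(\theta)=\clip_{[0,1]}\big(4\|\theta-\theta^*\|/\eps-1\big)\,G(\theta)$$
is $34$-Lipschitz and vanishes near $\theta^*$. Let $g$ be obtained from $G_1$ by Lemma~\ref{lem:repair}. For every $f$ and $u$, it satisfies Assumption~\ref{ass} with constants $L$ and $\beta$.

\textbf{Step 2: Where $g$ equals $G$.} Call $\theta$ \emph{uninformative} if
\begin{enumerate}
\item[(U1)] $\|f(y/R)-y/R\|\ge\eps$, and
\item[(U2)] fewer than $n/8$ indices have $|\zeta_i|<\eps/\sqrt n$.
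\end{enumerate}
We claim that $g(\theta)=G(\theta)$ at such points. By (U2), $\|\theta-\theta^*\|\ge\|\zeta\|\ge\eps/2$, so $G_1(\theta)=G(\theta)$. It remains to show that
$$S:=\ip{G(\theta)}{\theta^*-\theta}-\beta\|\theta-\theta^*\|^2\ge0.$$
We have $\|\theta-\theta^*\|^2=\|y\|^2+\|z-\theta^*\|^2$ and $2\ip z{z-\theta^*}\ge\|z-\theta^*\|^2+\|z\|^2-1$. Therefore
$$S\ge-\ip vy-\tfrac\mu4\|y\|^2+\tfrac\mu2(\|z\|^2-1)+\ip p\zeta,$$
and every term $p_i\zeta_i$ is nonnegative.

\emph{Case 1: $\|y\|\ge2R$.} Here $v=-\eps y$, so $S\ge2\eps R^2-\mu/2>0$.

In the remaining cases $\|y\|<2R$, so $\|v\|\le3\eps R$ and
\begin{equation}\label{eq:S}
S\ge-2R\|v\|-\mu+\tfrac\mu2\|z\|^2+\ip p\zeta.
\end{equation}

\emph{Case 2: $\|z\|\ge4/\sqrt\eps$.} Since $2R\|v\|\le6\mu/\eps$, we get $S\ge2\mu/\eps-\mu>0$.

\emph{Case 3: $\|z\|<4/\sqrt\eps$.} Now $\chi=1$, and (U1) gives $\|v\|\ge\eps^2R=\eta\eps^4$. Thus $\mu\le\eta\eps^2\|v\|$, and $\|w-Ev\|=\mu\|z\|\le\eta\|v\|/8$. As $\sigma$ is $1$-Lipschitz, at most $n/4$ coordinates of $\sigma(w)$ and $\sigma(Ev)$ differ by more than $\eta\|v\|/(4\sqrt n)$. Also $\xi\le\eta\|v\|/(4\sqrt n)$. By (B2), at least $n/4$ indices have $\bar\sigma_i\ge\eta\|v\|/(2\sqrt n)$. By (U2), at least $n/8$ of these have $|\zeta_i|\ge\eps/\sqrt n\ge\eta\|v\|/(2\sqrt n)$. Hence $\ip p\zeta\ge\eps\eta\|v\|/16$, and~\eqref{eq:S} gives
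$$S\ge\eta\|v\|(\eps/16-3\eps^2)\ge0.$$
This proves the claim. Cases 1 and 2 use neither (U1) nor (U2). So, with $B=\eps EE^\top+\mu(I-EE^\top)$, we also have
\begin{equation}\label{eq:affine}
g(\theta)=-B\theta\ \text{ if }\|\theta\|\ge2D,\qquad g(\theta)=\beta(\theta^*-\theta)\ \text{ if }\|\theta-\theta^*\|\le\eps/4.
\end{equation}

\textbf{Step 3: Simulation.} Take an algorithm with at most $\eps^{-m/16}$ iterations, and run it on the messages $\Q(w(\theta_t))$. Each message requires one query to $f$, and the run is independent of $u$. Each of the following events has probability at most $1/8$.

$\bullet$ \emph{Some query violates (U1).} This is Lemma~\ref{lem:path}(b).

$\bullet$ \emph{Some query violates (U2).} For fixed $\theta$, the events $|\zeta_i|<\eps/\sqrt n$ are independent and have probability at most $\eps$. The union bound gives $\eps^{-m/16}2^n\eps^{n/8}\le(2^{16}\eps)^{n/16}\le1/8$.

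$\bullet$ \emph{The output is within $1/4$ of $\theta^*$.} This requires $|\zeta_i|\le1/(2\sqrt n)$ at the output for at least $3n/4$ indices. Each index does so with probability at most $1/2+\eps$. Hoeffding's inequality gives $\exp(-2n(1/4-\eps)^2)\le1/8$.

Outside these events, Step 2 and~\eqref{eq:same} show that the simulated run is the true run on $g$, and that it fails. So the success probability is at most $3/8$ on some instance. Therefore $N(\Q,\kappa)>\eps^{-m/16}=(\eta^2\kappa/1000)^{m/96}\ge(\eta^2\kappa)^{m/200}$. \qed

\subsection{The Three Compressors Are Blind}\label{app:blind}
\textbf{Top-$k$.} Let $n=\lfloor\nu K/2\rfloor$ and write $w=(a,a')\in\R^{K-n}\times\R^n$, with $Fp=(0,p)$. Let $\lambda(a)$ be the distance from $a$ to the set of vectors with fewer than $k$ nonzero entries. Put
$$\sigma_i(w)=\tfrac12\big(\lambda(a)/\sqrt K-|a'_i|\big)_+.$$
This map is $1$-Lipschitz. At least $k$ entries of $a$ have magnitude at least $\lambda(a)/\sqrt K$. If $\sigma_i(w)>0$ and $|p_i|\le\sigma_i(w)$, both $|a'_i|$ and $|a'_i+p_i|$ are strictly below that level. This proves (B1).

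Apply Lemma~\ref{lem:sub} in $\R^{K-n}$ with $Z=\{0\}$, fraction $\nu/4$, and $t=\nu/192$. It gives a subspace $V$ of dimension $m\le n$ with $m=\Omega(\nu K/\log(2/\nu))$. Each $a\in V$ has at least $k+\nu K/4$ entries of magnitude at least $t\|a\|/(3\sqrt K)$. So $\lambda(a)\ge t\sqrt\nu\|a\|/6$. If $E$ maps onto $V\times\{0\}$, then (B2) holds with $\eta=\Omega(\nu^2)$.

\textbf{Sign and Rounding.} Let $n=\lfloor K/2\rfloor$ and write $w=(a,a',a'')$ with $a,a'\in\R^n$. For the sign, let $Z=\{0\}$. For rounding, let $Z$ consist of $0$ and the midpoints of consecutive representable numbers. Put
$$Fp=(p,-p,0)/\sqrt2,\qquad\sigma_i(w)=\tfrac13\big(\dist(a_i,Z)-|a_i-a'_i|\big)_+.$$
Again $\sigma$ is $1$-Lipschitz. If $\sigma_i(w)>0$, then $a_i$, $a'_i$, and their perturbed values all lie in one component of $\R\setminus Z$. Their signs, their rounded values, and the sum $|a_i|+|a'_i|$ are unchanged. This proves (B1).

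We apply Lemma~\ref{lem:sub} with $\nu=1/2$. For the sign, its hypothesis holds with $t=1/100$. For rounding, take $t=2^{-b}/2000$. Then $\mathbb P(|X|\notin[1/100,3])<1/48$, and $Z/\lambda$ has at most $10\cdot2^b$ points with magnitude in $[1/200,4]$. Their $4t$-neighborhoods have total probability at most $32\cdot2^bt<1/48$, so the hypothesis holds. Let $E$ map onto $\{(a,a,0):a\in V\}$. Then (B2) holds with $m=\Omega(K)$ and $\eta=\Omega(1)$ for the sign, and with $m=\Omega(K/b)$ and $\eta=\Omega(2^{-b})$ for rounding.

In each case the hypotheses of Theorem~\ref{thm:main} ensure that $m\ge24$ and that $\eta^2\kappa$ is large. Lemma~\ref{lem:hard} completes the proof. \qed

\section{Analysis of the Threshold: Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
For the upper bounds, scale so that $L=1$ and $\beta=1/\kappa$. A zero message identifies $\theta^*$, so assume that none occurs.

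\textbf{Part (a).} Let $h=\Q(g(\theta))$, $\theta'=\theta+h/4$, $h'=\Q(g(\theta'))$, and $\theta^+=\theta+h'/4$. Write $d,d',d^+$ for the distances of $\theta,\theta',\theta^+$ to $\theta^*$. Since $\rho\le1/10$, we have $\|g(\theta')\|\le1.37\|h\|$ and $\|h'-h\|\le\|h\|/2$. By~\eqref{eq:mono} and Young's inequality, $\ip{h'}{\theta'-\theta^*}\le-\beta d'^2/2+\rho^2\kappa\|h\|^2$. Hence
$$(d^+)^2=d^2+\tfrac12\ip{h'}{\theta'-\theta^*}+\tfrac1{16}\big(\|h'-h\|^2-\|h\|^2\big)\le d^2-\tfrac\beta4d'^2-\tfrac1{32}\|h\|^2\le(1-\tfrac\beta8)d^2,$$
where the last step uses $d\le d'+\|h\|/4$. So $2\lceil8\kappa\ln16\rceil\le50\kappa$ queries suffice.

\textbf{Part (b).} Suppose first that $\rho\ge1/320$. Query a $\beta/(16\delta)$-net of the unit ball, and return the point with the shortest message. Since $(1+\rho)/(1-\rho)\le4\delta$, that point has $\|g\|\le\beta/4$, so it is within $1/4$ of $\theta^*$. This uses at most $(48\delta\kappa)^K$ queries.

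Now let $\rho<1/320$ and $\omega=10^{-6}\beta/\rho\le10^{-4}\rho$. Keep a center $z$, initially $0$. In each round, query an $\omega$-net of the sphere of radius $20\rho$ about $z$. For a query $x$ with message $h$, put $\hat h=h/\|h\|$ and
$$\operatorname{score}(x)=\ip{\hat h}{x-z}+\frac\beta{512\|h\|}.$$
Replace $z$ by $z+\rho\hat h$, using the query of largest score.

Assume that $1/8\le\|z-\theta^*\|\le1$. On the sphere, $1/16\le\|x-\theta^*\|\le2$. So \eqref{eq:mono}, \eqref{eq:comp}, and~\eqref{eq:unit} give
$$\ip{\hat h}{\theta^*-z}\ge\operatorname{score}(x)-4\rho.$$
The map $x\mapsto z+20\rho\,g(x)/\|g(x)\|$ is continuous on the ball. By Brouwer's theorem it has a fixed point $x_0$, which lies on the sphere. Let $x$ be a net point within $\omega$ of $x_0$. If $\|g(x_0)\|\ge10\omega$, then $\hat h$ is within $1/4$ of $(x_0-z)/(20\rho)$, and the score of $x$ is at least $15\rho-\omega$. Otherwise $\|h\|\le12\omega$, and the score is at least $-20\rho+160\rho$.

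In both cases the largest score is at least $5\rho$, so the round lowers $\|z-\theta^*\|^2$ by at least $\rho^2$. A round that starts within $1/8$ of $\theta^*$ ends within $1/8+\rho$. Thus $\lceil\rho^{-2}\rceil\le101\kappa$ rounds suffice. Each uses at most $(1+4\cdot10^7\rho^2\kappa)^K$ queries.

\textbf{Part (c).} Write $w=(a,a')\in\R^m\times\R^n$ with $m=\lfloor K/2\rfloor$. Let $\Q$ keep $a$ and set to zero each $a'_i$ with $|a'_i|\le\rho\|a\|/\sqrt n$. It satisfies~\eqref{eq:comp}. It is $(m,\rho/2)$-blind, with the coordinate embeddings and $\sigma_i(w)=\frac12(\rho\|a\|/\sqrt n-|a'_i|)_+$. Apply Lemma~\ref{lem:hard}. \qed

\section{Analysis of Q-Learning and TD Learning}\label{app:q}
\subsection{Proof of Theorem~\ref{thm:q}}
By Appendix~\ref{app:blind}, the compressor on $\R^K$ is $(m,\eta)$-blind with $m=\Omega(K)$ and $\eta$ constant. Take the finite family of Appendix~\ref{app:hard} with $\eps$ a small constant. Then $\mu,\beta,L,D$ are constants too.

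\textbf{Step 1: A piecewise linear direction.} The hyperplanes $x_i\in\Delta\mathbb Z$ and $x_i-x_j\in\Delta\mathbb Z$ cut $\R^K$ into simplices of diameter $\Delta\sqrt K$ (the Freudenthal--Kuhn triangulation). Choose $\Delta=\Theta(1/K)$ with
$$\Delta\sqrt K\le\min\{\xi/3,\ \beta\eps/(16L)\}.$$
Let $\hat g,\hat w,\hat p$ be the linear interpolants of $g,w,p$. Then $\|\hat g-g\|\le\beta\eps/16$ everywhere, and by~\eqref{eq:affine}, $\hat g=g$ within $\eps/8$ of $\theta^*$. With $\beta'=\beta/2$ and $L'=2L$, it follows that
\begin{equation}\label{eq:hat}
\ip{\hat g(x)}{\theta^*-x}\ge\beta'\|x-\theta^*\|^2,\qquad\|\hat g(x)\|\le L'\|x-\theta^*\|.
\end{equation}
The map $q(x)=\hat g(x)+Bx$ vanishes for $\|x\|\ge3D$. Its partial derivatives are difference quotients along axis-parallel edges, so each $q_i$ is $O(\sqrt K)$-Lipschitz.

Suppose all vertices $x'$ of a simplex containing $x$ are uninformative. Then $\hat g(x)=\hat w(x)+F\hat p(x)$. Since $\|w(x')-\hat w(x)\|\le\xi$, we have $|p_i(x')|\le\sigma_i(\hat w(x))$, and so $|\hat p_i(x)|\le\sigma_i(\hat w(x))$. By (B1), $\Q(\hat g(x))=\Q(\hat w(x))$, which is determined by $K+1$ values of $f$. Applying the simulation in Appendix~\ref{app:hard} to these vertices shows that $\hat g$ requires at least $\eps^{-m/16}/(K+1)=2^{\Omega(K)}$ iterations.

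\textbf{Step 2: A homogeneous direction.} For $\vartheta=(t,x)\in\R\times\R^K$, put $A=L'^2/\beta'$ and
$$H(t,x)=\begin{cases}(-At,\ t\,\hat g(x/t)),&t>0,\\(-At,\ -Bx),&t\le0.\end{cases}$$
This map is continuous because $q$ is bounded. Let $\vartheta^*=(1,\theta^*)$, so that $H(\vartheta^*)=(-A,0)$. With $a=\|x-t_+\theta^*\|$, the bounds~\eqref{eq:hat} and $\beta'I\preceq B\preceq L'I$ give
\begin{equation}\label{eq:H}
\ip{H(\vartheta)-H(\vartheta^*)}{\vartheta^*-\vartheta}\ge A(1-t)^2+\beta'a^2-L'a|1-t|\ge\tfrac{\beta'}6\|\vartheta-\vartheta^*\|^2.
\end{equation}
Both compressors are positively homogeneous. For $t>0$, the compressed value of $H(\vartheta)-H(\vartheta^*)$ is determined by $t$ and $\Q(\hat g(x/t))$. For $t\le0$, it is the same for all instances. So the lower bound of Step 1 holds for any fixed positive multiple of $H-H(\vartheta^*)$.

\textbf{Step 3: Differences of maxima.} Consider the distinct hyperplanes among $t=0$, $x_i=l\Delta t$, and $x_i-x_j=l\Delta t$, for integers $|l|\le2\lceil3D/\Delta\rceil$. There are $O(K^3)$ of them. Let $\mathcal N$ contain one unit normal for each. Every coordinate $H_i$ is linear on each cell of this arrangement, and is $\Lambda_1$-Lipschitz for a common $\Lambda_1=O(\sqrt K)$. For a matrix $M$ with $\|M\|\le1$, define
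$$\Phi(\vartheta)=(\Lambda_1+1)\sum_{e\in\mathcal N}|\ip e\vartheta|,\qquad U_i^+(\vartheta)=H_i(\vartheta)+(M\vartheta)_i+\Phi(\vartheta),\qquad U_i^-=\Phi.$$
These functions are nonnegative, since the arrangement contains the coordinate hyperplanes. They are also convex. Indeed, across a facet with normal $e$, the gradient of $H_i$ jumps by a multiple of $e$ of size at most $2\Lambda_1$, while that of $\Phi$ jumps by $2(\Lambda_1+1)e$. This gives convexity along generic lines, and then everywhere by continuity. Hence $U_i^\pm$ is the maximum of $0$ and its linear pieces, one per cell. The gradients of the pieces are affine in $M$, and their norms are at most a common bound $\Lambda=O(K^{7/2})$, with $\Lambda\ge1$.

\textbf{Step 4: The MDP.} Put $\lambda=\gamma/(4\Lambda)$ and $c_0=\gamma\lambda/(8(K+1)\Lambda)$. There are three kinds of states.

$\bullet$ The initial \emph{rest} state has one action, with feature $0$. It leads to the rest state or the hub with probability $1/2$ each.

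$\bullet$ The \emph{hub} has $2(K+1)$ actions $(i,\pm)$, chosen uniformly. Action $(i,\pm)$ has feature $\pm\lambda$ times the $i$-th coordinate vector, and leads to the probe $(i,\pm)$.

$\bullet$ The \emph{probe} $(i,\pm)$ has one action per cell, whose feature is the gradient of $U_i^\pm/\Lambda$ on that cell. These actions share probability $2c_0$ equally. A further action, with feature $0$, has the remaining probability. All actions lead to the rest state.

The three kinds have stationary probabilities $1/2$, $1/4$, and $1/4$. The maximum over actions at the probe $(i,\pm)$ is $U_i^\pm(\vartheta)/\Lambda$. Let $\Sigma(M)$ be the average of $\phi\phi^\top$ over the cell actions. Summing the hub and probe contributions gives
$$\bar g(\vartheta)=\bar g(0)+c_0\Big(H(\vartheta)+M\vartheta-\tfrac12\vartheta-\tfrac12\Sigma(M)\vartheta\Big).$$
The map $M\mapsto(I+\Sigma(M))/2$ sends the set $\|M\|\le1$ continuously into itself. Choose $M$ to be a fixed point, so that the last three terms cancel. Define the rewards by
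$$r(s,a)=\ip{\phi(s,a)}{\vartheta^*}-\gamma\,\mathbb E\Big[\max_{a'}\ip{\phi(s',a')}{\vartheta^*}\,\Big|\,s,a\Big].$$
Then $|r|\le3$, and $\ip\phi{\vartheta^*}$ solves the Bellman optimality equation. This proves (a). It also gives $\bar g(\vartheta^*)=0$, so $\bar g=c_0(H-H(\vartheta^*))$, and Step 2 proves (c).

To make the features and the policy common to the family, include the probes of all instances in one state space. Each MDP sends the hub to its own probes, and its rewards are given by the formula above at every state.

\textbf{Step 5: Error-feedback succeeds.} We use \cite[Theorem 2]{mph}, which states the following. Suppose the data form a finite, irreducible, aperiodic chain, and the sampled directions are $2$-Lipschitz with norm at most $2(\|\vartheta\|+\sigma_0)$. Suppose their mean satisfies~\eqref{eq:mono} with constant $\beta_0\le1$. Let $\tau$ be the mixing time at precision $\alpha^2$. There are universal constants $c,C$ such that error-feedback with $\alpha\le\beta_0/(c\max\{\delta,\tau\})$ satisfies, for $T\ge\tau$,
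$$\mathbb E\|\vartheta_T-\vartheta^*\|^2\le O\big(\|\vartheta_0-\vartheta^*\|^2+\sigma_0^2\big)\Big(1-\frac{\alpha\beta_0}{C\tau}\Big)^{T-\tau}+O\Big(\frac{\alpha(\tau+\delta)\sigma_0^2}{\beta_0}\Big).$$
Our reachable transitions form such a chain. The kind of the state follows a fixed three-state chain, and the process regenerates at the rest state, so $\tau=O(\log(1/\alpha))$. We may take $\vartheta_0=0$ and $\sigma_0=2$. We have $\delta\le K+1$, and~\eqref{eq:H} gives $\beta_0=c_0\beta'/6=\Omega(K^{-8})$. Taking $\alpha$ inverse polynomial in $K$ and $1/\epsilon$ proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:td}}
Scale so that $L=1$, and write $g(\theta)=b_*-A_*\theta$. We run the center-of-gravity method on the convex body
$$\{(A,b):\ \|A\|\le2,\ A+A^\top\succeq\beta I,\ \|b\|\le2\}\subset\R^{K^2+K}.$$
It has diameter $O(\sqrt K)$ and contains the ball of radius $\beta/2$ about $(A_*,b_*)$. At the current centroid $(\hat A,\hat b)$, query $\theta=\hat A^{-1}\hat b$, which has $\|\theta\|\le4\kappa$. If the message $h$ is zero, return $\theta$. Otherwise keep the half-space $\ip h{b-A\theta}\ge0$. Its boundary contains the centroid, so by Gr\"unbaum's theorem~\cite{grunbaum} at most a fraction $1-1/e$ of the volume remains.

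By~\eqref{eq:comp}, $\ip h{g(\theta)}\ge\|h\|\|g(\theta)\|/\sqrt\delta$. So as long as $\|g(\theta)\|\ge\beta/(16\delta)$, the ball of radius $\beta/(80\kappa\delta^{3/2})$ about $(A_*,b_*)$ survives the cut. Comparing volumes, one of the first $O(K^2\log(2K\kappa\delta))$ queries has $\|g(\theta)\|<\beta/(16\delta)$. Return the query with the shortest message. As in Appendix~\ref{app:threshold}, it has $\|g\|\le\beta/4$, and so lies within $1/4$ of $\theta^*$. \qed

\end{document}
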